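# On revising fuzzy theories in probability logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth and Richter extended partial meet revision to fuzzy belief bases and left open the revision of deductively closed fuzzy theories. We determine what this further step costs in probability logic, for finite vocabularies and degrees written in binary. For *every* choice of selection functions, inference from the revised theory is EXPTIME-hard, and a theory generated by one formula in $n$ variables can be revised into a theory which needs $2^n-2$ formulas, even with auxiliary variables. Both bounds hold for inputs of degree 1 which leave exactly one remainder. We also give selection functions for which inference is in EXPTIME, so the complexity bound is optimal. By contrast, probabilistic base revision and Łukasiewicz theory revision both admit operators with inference in $\mathrm{P}^{\mathrm{NP}}$.

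## 1 INTRODUCTION

An agent who must give up some beliefs would like to keep as many of the others as possible. Partial meet revision, due to Alchourrón, Gärdenfors and Makinson (AGM) [1], makes this precise. It can be applied to the agent's explicit beliefs, a *base*, or to all their consequences, a *theory*. In classical logic the second option places no great burden on the agent, since one of the permitted operators simply forgets the old theory whenever the input contradicts it [2].

Booth and Richter [3] defined and axiomatised partial meet revision for bases whose formulas carry degrees. Their theorem covers classical, Łukasiewicz and probability logic alike. (See [13] for a related axiomatisation.) They close by proposing the study of theory revision, and by asking whether a postulate can suit one of these logics and not another. We address both points by applying their construction to a theory and closing the result under deduction.

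In Łukasiewicz logic, forgetting remains permitted. In probability logic over a finite vocabulary it does not. A consequence of a discarded belief may have to be retained, and the retained consequences can jointly say much more than the agent ever believed. We show that they can be made to describe an exponentially long computation. Hence, with degrees written in binary, *every* partial meet theory revision in this logic has an EXPTIME-hard inference problem. We prove a matching upper bound, and show that exponential growth of the representation is unavoidable.

The closest earlier results are of three kinds.

- **Complexity.** Eiter and Gottlob [6] place the well-known propositional operators within the second level of the polynomial hierarchy. Nebel [11] observes that basic postulates already imply NP- and coNP-hardness. Iterated revision can simulate Turing machines [15], but with an operator designed for the purpose.
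- **Size.** Cadoli et al. [4] show that particular operators have no compact representation unless the polynomial hierarchy collapses.
- **Probabilistic bases.** Rens, Meyer and Casini [14] revise such bases by imaging, obtain bases of exponential size, and ask for more concise ones.

Our lower bounds apply to all partial meet operators at once, and the size bound is unconditional. They hold although consistency in probability logic is only NP-complete [8].

We recall the framework in Sect. 2. In Sect. 3 we define theory revision and work through examples, including the size bound and the role of the finite vocabulary. Sect. 4 proves the main theorem, and Sect. 5 concludes.

## 2 FUZZY BASES AND PROBABILITY LOGIC

We follow [3], with degrees in $[0,1]$. Let $L$ be the set of formulas built with $\neg,\wedge,\vee,\to$ from a *vocabulary* of propositional variables. The vocabulary is finite everywhere except in Sect. 3.1.4.

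A *fuzzy base* is a function $u:L\to[0,1]$. Its *formulas* are those of non-zero degree, and it is *finite* if it has finitely many. We write $(\phi/a)$ for the base giving degree $a$ to $\phi$ and 0 to everything else. The symbols $\sqsubseteq,\sqcup,\sqcap$ denote the pointwise order, join and meet.

A logic is specified by a set of functions $L\to[0,1]$. Such a function $p$ is a *model* of $u$ if $u\sqsubseteq p$, and $u$ is *consistent* if it has a model. The meet of the models of $u$ is written $D(u)$; it has the same models as $u$. A *theory* is a base $t$ with $D(t)=t$.

In *Łukasiewicz logic* the functions are the truth-functional valuations. In *probability logic* [9], which is meant unless we say otherwise, they are the probability distributions on the set $\Omega$ of classical worlds. We write $[\theta]\subseteq\Omega$ for the event defined by $\theta$. For a theory $t$ the value $t(\theta)$ depends only on $[\theta]$, so we also write $t(A)$ for $A\subseteq\Omega$. This set function is monotone, and for consistent $u$,
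$$D(u)(A)=\min\{p(A)\mid p\text{ is a model of }u\}.$$

**Definition 1 ([3])** *The set $u\perp(\phi/a)$ of* remainders *consists of the maximal $v\sqsubseteq u$ for which $v\sqcup(\phi/a)$ is consistent. A* selection function *$\gamma$ for $u$ picks a non-empty subset of each non-empty remainder set, and returns $\{u\}$ for the empty one. It induces the* partial meet revision
$$u\star_\gamma(\phi/a)=\Big(\bigsqcap\gamma(u\perp(\phi/a))\Big)\sqcup(\phi/a).$$

By Theorem 1 of [3], these are exactly the operators for $u$ which satisfy the postulates Success, Consistency, Inclusion, Relevance and Uniformity. We shall work directly with the construction.

For a vector $x$ indexed by a set, $x(C)$ denotes $\sum_{y\in C}x_y$. We use standard facts on linear programming [16]: duality, solvability in polynomial time, and the bounds on the support and bit length of a vertex.

## 3 FUZZY THEORY REVISION

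**Definition 2** *A* theory revision scheme *$\circ$ assigns a selection function $\gamma$ to each theory $t$ over each vocabulary, and sets*
$$t\circ(\phi/a)=D(t\star_\gamma(\phi/a)).$$
*The* full meet *scheme always selects all remainders.*

For two-valued classical logic this is AGM partial meet revision. We assume nothing about how the selection functions are specified. Our question is the following.

**Question.** How hard is the *inference problem* for the best possible scheme? An instance lists a vocabulary, a finite base $u$, an input $(\phi/a)$ and a query $(\psi/c)$, with all degrees rational and written in binary. It asks whether $[D(u)\circ(\phi/a)](\psi)\ge c$.

Two observations hold in both logics. If $v\sqsubseteq t$ and $q$ is a model of $v\sqcup(\phi/a)$, then $v\sqsubseteq t\sqcap q$, and $t\sqcap q$ is still consistent with the input. Therefore:

**(R1)** Every remainder has the form $t\sqcap q$ for a model $q$ of $(\phi/a)$.

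**(R2)** If $q$ is a model of $(\phi/a)$, and $t\sqcap q'=t\sqcap q$ for every model $q'$ of $(t\sqcap q)\sqcup(\phi/a)$, then $t\sqcap q$ is a remainder.

Our lower bounds come from situations which leave the scheme no choice.

**Proposition 1** *Let $t$ be a theory of probability logic and $\Phi=[\phi]$. Let $Q$ be the set of distributions $q$ with $q(\Phi)=1$ and*
$$q(E)\ge t\big(E\cup(\Omega\setminus\Phi)\big)\quad\text{for all non-empty }E\subseteq\Phi. \tag{1}$$
*Every $q\in Q$ satisfies $q(A)\ge t(A)$ for each event $A$ meeting $\Phi$. If $Q\ne\emptyset$, then $t\perp(\phi/1)$ has exactly one element, and for every scheme the set of models of $t\circ(\phi/1)$ is $Q$.*

*Proof.* The first claim follows from (1) with $E=A\cap\Phi$ and the monotonicity of $t$. Put $t'(\theta)=t(\theta)$ if $[\theta]$ meets $\Phi$, and $t'(\theta)=0$ otherwise. Then $Q$ is the set of models of $t'\sqcup(\phi/1)$.

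Any $v\sqsubseteq t$ which is consistent with $(\phi/1)$ vanishes on the formulas disjoint from $\Phi$, so $v\sqsubseteq t'$. If $Q\neq\emptyset$, then $t'$ is the greatest such $v$, and hence the only remainder. □

### 3.1 EXAMPLES

#### 3.1.1 Łukasiewicz Logic

Here full meet behaves as it does in the classical case [2].

**Proposition 2** *In Łukasiewicz logic, the full meet scheme returns $D(t\sqcup(\phi/a))$ if this is consistent, and $D(\phi/a)$ otherwise. Its inference problem is in $\mathrm{P}^{\mathrm{NP}}$.*

*Proof.* Only a consistent input which conflicts with $t$ needs attention. Identify valuations with points of $[0,1]^n$. The models of $t$ form a closed set $M$.

Let $e\ne e'$ be models of the input, so that $e'\notin M\cup\{e\}$. Take a large integer $k$, and let $l_i$ be an integer nearest to $ke'_i$. The function $\max_i\min(1,|kx_i-l_i|)$ equals 1 on $M\cup\{e\}$ and is at most $1/2$ at $e'$. It is the truth function of a formula, because every continuous piecewise linear function $[0,1]^n\to[0,1]$ with integer coefficients is one [10]. So $e'$ is not a model of $t\sqcap e$.

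By (R1) and (R2), the remainders are exactly the bases $t\sqcap e$ with $e$ a model of the input. Their meet is $t\sqcap D(\phi/a)$, and the result of revision is $D(\phi/a)$.

Consistency and the existence of a countermodel are both in NP: guess which linear piece of each connective applies, and solve the resulting linear system. Two oracle calls therefore decide inference. □

#### 3.1.2 Probability Logic: Bases

Revising the base itself is also comparatively cheap.

**Proposition 3** *There are selection functions $\gamma$ for finite bases $u$ such that deciding $D(u\star_\gamma(\phi/a))(\psi)\ge c$ is in $\mathrm{P}^{\mathrm{NP}}$.*

*Proof.* One oracle call disposes of inconsistent inputs. Order the formulas $\theta_1,\dots,\theta_m$ of $u$ and select the lexicographically greatest remainder. Its degrees are found by successively maximising $v_1,\dots,v_m$ over the pairs $(q,v)$ such that $q$ is a distribution and
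$$q(\phi)\ge a,\qquad 0\le v_i\le u(\theta_i),\qquad v_i\le q(\theta_i).$$
There are $O(m)$ constraints besides non-negativity. So, as in [8], each vertex has $O(m)$ non-zero coordinates, each of polynomial bit length. Feasibility, also with added lower bounds on the $v_i$, is therefore in NP.

The successive maxima are vertex coordinates, so binary search and continued fractions recover them exactly. One further oracle call looks for a countermodel to the query. □

#### 3.1.3 Probability Logic: Theories

Suppose we believe only $(x\wedge y\,/\,\tfrac13)$ and learn that $x\wedge y$ is certainly false. Base revision leaves just the input. The theory, however, also gives degree $\frac13$ to $(x\wedge y)\vee w$ for each of the three other worlds $w$. These beliefs are jointly consistent with the input, so they must all be kept. We end up believing that each remaining world has probability exactly $\frac13$.

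The same example with $n$ variables gives the size bound.

**Proposition 4** *Let the vocabulary be $x_1,\dots,x_n$ with $n\ge2$. Put $\theta=x_1\wedge\dots\wedge x_n$ and $u=(\theta/\varepsilon)$, where $\varepsilon=1/(2^n-1)$. Let $\circ$ be any scheme. If $v$ is a base, possibly over a larger vocabulary, and $D(v)$ agrees with $D(u)\circ(\neg\theta/1)$ on formulas in $x_1,\dots,x_n$, then $v$ has at least $2^n-2$ formulas.*

*Proof.* Here (1) says that $q(E)\ge\varepsilon$ for all non-empty $E\subsetneq[\neg\theta]$. So $Q$ contains just the uniform distribution on $[\neg\theta]$. By Proposition 1, $v$ is consistent and each of its models gives positive probability to $2^n-1$ disjoint events.

If $v$ has $m$ formulas, a vertex of its polytope of models has at most $m+1$ non-zero coordinates. Hence $m+1\ge2^n-1$. □

#### 3.1.4 Infinitely Many Variables

Our lower bounds use inputs of degree 1. For such inputs the assumption of a finite vocabulary cannot be dropped.

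**Proposition 5** *Over an infinite vocabulary, with finitely additive probability functions on formulas as models, let $t$ be a theory and $\phi$ a satisfiable formula with $t(\neg\phi)=\varepsilon>0$. Then full meet revision of $t$ by $(\phi/1)$ gives $D(\phi/1)$.*

*Proof.* Let $\theta$ be any formula with $\phi\wedge\neg\theta$ satisfiable. Let $q$ fix the variables of $\phi\wedge\neg\theta$ at a satisfying assignment, and make the other variables independent fair coins. Suppose $q'$ is a model of $(t\sqcap q)\sqcup(\phi/1)$. Whenever $q(\chi)\le\varepsilon$ we have
$$q'(\chi)=q'(\chi\vee\neg\phi)\ge\min(\varepsilon,q(\chi))=q(\chi).$$
Every formula splits into finitely many disjoint such $\chi$. Thus $q\sqsubseteq q'$, and taking negations gives $q'=q$.

By (R2), $t\sqcap q$ is a remainder, and it gives $\theta$ degree 0. So the full meet retains only classical consequences of $\phi$. □

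## 4 CHARACTERISING THE COMPLEXITY OF THEORY REVISION

We can now state our main result.

**Theorem 1** *Consider probability logic over finite vocabularies, with degrees written in binary.*

*(i) The inference problem of every theory revision scheme is EXPTIME-hard. A single polynomial-time many-one reduction works for all schemes. Its instances have a consistent base $u$ and a consistent input $(\phi/1)$ such that $D(u)\perp(\phi/1)$ has exactly one element.*

*(ii) There is a scheme whose inference problem is in EXPTIME. For this scheme, if $u$ has $m$ formulas and there are $N$ worlds, the revised theory has a base with at most $(N+1)(2N+m)^{m+1}+1$ formulas.*

By the time hierarchy theorem, (i) rules out polynomial-time inference without any unproved assumption. Since the remainder is unique, it would not help to let $\gamma$ depend on the base $u$ as well as on $D(u)$.

The idea behind (i) is as follows. The base will imply upper bounds on the expectations of some non-negative functions, and hence the corresponding Markov inequalities. Revision destroys the bounds on the expectations but must retain the Markov inequalities. As in Sect. 3.1.3, it also forces a minimum probability on every surviving world. By choosing how many worlds there are of each kind, we use these minimum probabilities to leave a prescribed amount of room in each of exponentially many inequalities.

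The next definition isolates this situation.

**Definition 3** *A* budget system *consists of a finite set $Y$,* cost functions *$g_1,\dots,g_r:Y\to\mathbb N$, and positive integers $b,B_1,\dots,B_r$. Each $y\in Y$ must have some non-zero cost. A vector $x'\in\mathbb R_{\ge0}^Y$ is* admissible *if $\langle x',g_j\rangle\le b$ for all $j$. For $C\subseteq Y$ put*
$$h(C)=\max\{x'(C)\mid x'\text{ is admissible}\}.$$
*A* solution *is a vector $x\in\mathbb R^Y$ such that*

**(S1)** *$x_y\ge1$ for all $y\in Y$,*

**(S2)** *$\langle x,g_j\rangle=B_j$ for all $j$,*

**(S3)** *$x(C)\le h(C)$ for all $C\subseteq Y$.*

*In a* succinct *budget system, $Y$ is a set of bit strings of one length, membership in $Y$ and the costs are computed by Boolean circuits, and all numbers are written in binary.*

### 4.1 FROM COMPUTATIONS TO BUDGET SYSTEMS

**Proposition 6** *Fix a language in EXPTIME. From a word one can compute in polynomial time a succinct budget system which has a solution, together with an explicitly listed set $S\subseteq Y$, such that every solution satisfies $x(S)=|S|+1$ if the word is in the language and $x(S)=|S|$ otherwise.*

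*Proof.* **Step 1: packing constraints.** This step combines the familiar simulation of a computation by a linear program [5] with succinct presentation [12].

Take the usual tableau of a deterministic one-tape machine for the language. It has a fixed alphabet $\Gamma$, a fixed local rule $f:\Gamma^3\to\Gamma$, rows $0,\dots,H$, and columns taken modulo $H$. Here $H\ge2$ is a power of two of polynomial bit length. The *true window* at $(i,l)$ is the triple of entries in row $i$ and columns $l-1,l,l+1$. Applying $f$ to it gives the entry at $(i+1,l)$. Entries of row 0 are computable in polynomial time, and the word is accepted iff the entry at $(H,0)$ is a designated symbol $\mathsf{acc}$.

Let $V$ consist of the triples $(i,l,\sigma)$ with $0\le i,l<H$ and $\sigma=(\sigma_{-1},\sigma_0,\sigma_1)\in\Gamma^3$, except that for $i=0$ only the true window is included. Put $M=H^2=2^s$. For $\xi\in\mathbb R_{\ge0}^V$ we require $\xi(V)=M$, and $\xi(E)\le1$ for each set $E$ of the following two kinds:

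- a *block*, consisting of all triples with a given $(i,l)$;
- a *conflict* $\{(i,l,\sigma),(i-1,l+e,\sigma')\}\subseteq V$, where $e\in\{-1,0,1\}$ and $\sigma_e\ne f(\sigma')$.

The indicator $\xi^*$ of the true windows satisfies these requirements, and it is the only vector which does. Indeed, there are $M$ blocks, so each has sum 1. If $\xi$ is correct in row $i-1$, each false window in row $i$ is in conflict with a triple of value 1, and so has value 0.

The blocks form one class of sets. We divide the conflicts into classes according to $(e,\sigma,\sigma',i\bmod2)$. This gives a constant number $r-1$ of classes, each consisting of pairwise disjoint sets. Write the sets of class $j$ as $E_{j,k}$, where $0\le k<M$ encodes $(i,l)$. We put $E_{j,k}=\emptyset$ if there is no such set.

**Step 2: cost levels.** If $k$ has binary digits $k_1\dots k_s$, most significant first, put
$$\alpha_k=\prod_{i=1}^s(4^i+k_i),\qquad \Lambda=\prod_{i=1}^s4^i(4^i+1).$$
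Each $\alpha_k$ divides $\Lambda$. If the last zero digit of $k$ is in position $i$, then
$$\frac{\alpha_{k+1}}{\alpha_k}=\frac{1+4^{-i}}{\prod_{l=i+1}^s(1+4^{-l})}>1, \tag{2}$$
because the denominator is at most $\exp(4^{-i}/3)<1+4^{-i}$.

Set $\omega=2|V|$ and $b=3\omega\Lambda^2$, and define
$$d_k=\frac b{\alpha_k}-\frac b{\alpha_{k+1}}\quad(k<M-1),\qquad d_{M-1}=\frac b{\alpha_{M-1}}.$$
These are integers, and $d_k\ge b/\Lambda^2=3\omega$. Finally put
$$B=\sum_k\alpha_kd_k=b+b\sum_{k<M-1}\Big(1-\frac{\alpha_k}{\alpha_{k+1}}\Big).$$
The ratio (2) depends only on $i$, and exactly $2^{i-1}$ values of $k$ have their last zero in position $i$. So $B$ is computable in polynomial time.

**Step 3: the system.** Let $Y$ be the disjoint union of $V$, a set $Z$ of size $\omega$, and sets $Z_{j,k}$ for $1\le j<r$ and $0\le k<M$, where
$$|Z_{j,k}|=\begin{cases}d_k-|E_{j,k}|-1&\text{if }k<M-1,\\ d_k-|E_{j,k}|-1-\omega&\text{if }k=M-1.\end{cases}$$
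All these sizes are positive.

For $j<r$, let $g_j$ equal $\alpha_k$ on $E_{j,k}\cup Z_{j,k}$, equal $\alpha_{M-1}$ on $Z$, and vanish elsewhere. Put $B_j=B$. Let $g_r$ be the indicator of $V$, and put $B_r=|V|+M$. All costs are at most $\Lambda$.

Name the elements of $Z$ and $Z_{j,k}$ by tags, indices and serial numbers. Membership and costs are then computable in polynomial time, which gives a succinct presentation.

**Step 4: every solution equals $1+\xi^*$ on $V$.** Let $x$ be a solution and $j<r$. Put $C_{j,k}=\{y\mid g_j(y)\ge\alpha_k\}$. By (S3) and Markov's inequality,
$$x(C_{j,k})\le h(C_{j,k})\le b/\alpha_k.$$
With $\alpha_{-1}=0$, (S2) now gives
$$B=\sum_k(\alpha_k-\alpha_{k-1})\,x(C_{j,k})\le\sum_k(\alpha_k-\alpha_{k-1})\frac b{\alpha_k}=B.$$
So all these inequalities are equalities, and the set on which $g_j=\alpha_k$ has mass $d_k$. Applying (S1) to $Z_{j,k}$, and also to $Z$ when $k=M-1$, leaves $x(E_{j,k})\le|E_{j,k}|+1$. Moreover $x(V)=|V|+M$ by (S2). Thus the restriction of $x-1$ to $V$ meets the requirements of Step 1, and so equals $\xi^*$.

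The set $S=\{(H-1,0,\sigma)\mid f(\sigma)=\mathsf{acc}\}$ therefore has the required property.

**Step 5: a solution exists.** Let $x$ equal $1+\xi^*$ on $V$ and 1 elsewhere, and then add $1-\xi^*(E_{j,k})$ to one coordinate in each $Z_{j,k}$. Now (S1) and (S2) hold, and
$$x(C_{j,k})=b/\alpha_k,\qquad x(Z)=\omega,\qquad x(V)\le\omega.$$

For (S3), take a non-empty $C\subseteq Y$. Let $J$ be the set of those $j$ for which $C$ meets some $Z_{j,k}$. For $j\in J$, let $k(j)$ be the least such $k$, and choose $y_j\in C\cap Z_{j,k(j)}$. The only non-zero cost of $y_j$ is $g_j(y_j)=\alpha_{k(j)}$. There are three cases.

*Case $J=\emptyset$.* Here $x(C)\le2\omega\le b/\Lambda$. Placing mass $b/\Lambda$ on any one element of $C$ is admissible.

*Case $|J|\ge2$.* Each $C_{j,k(j)}$ contains both $Z$ and $C\cap\bigcup_kZ_{j,k}$. Hence
$$x(C)\le x(V)+x(Z)+\sum_{j\in J}\Big(\frac b{\alpha_{k(j)}}-\omega\Big)\le\sum_{j\in J}\frac b{\alpha_{k(j)}}.$$
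Placing mass $b/\alpha_{k(j)}$ on each $y_j$ is admissible.

*Case $J=\{j\}$.* Write $\alpha=\alpha_{k(j)}$. If $C\subseteq C_{j,k(j)}$, placing mass $b/\alpha$ on $y_j$ suffices. Otherwise choose $v\in C\setminus C_{j,k(j)}$. This difference is contained in $V$, so $x(C)\le b/\alpha+\omega$. Also $g_j(v)\le\alpha-1$. Place mass $b/\Lambda$ on $v$ and mass $(b-g_j(v)b/\Lambda)/\alpha$ on $y_j$. This vector is admissible, and its total mass is
$$\frac b\alpha+\frac b\Lambda\Big(1-\frac{g_j(v)}\alpha\Big)\ge\frac b\alpha+\frac b{\Lambda^2}\ge x(C).\qquad□$$

### 4.2 FROM BUDGET SYSTEMS TO REVISION

A base constrains only the probabilities of events, so we must express the costs through events. We must do this without creating further consequences which would make the set $Q$ of Proposition 1 empty.

Fix a succinct budget system, and choose $\ell$ of polynomial size so that $b$, all $B_j$ and all costs are below $2^\ell$. Take $m=6r\ell$ Boolean variables $z_1,\dots,z_m$, arranged in *rows* of six indexed by $(j,i)$, where $1\le j\le r$ and $0\le i<\ell$. Write $|z|_{j,i}$ for the sum of row $(j,i)$, and put
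$$\kappa_j(z)=\sum_{i<\ell}2^i\big(|z|_{j,i}-3\big),\qquad \kappa=(\kappa_1,\dots,\kappa_r),\qquad G=\{z\in\{0,1\}^m\mid\kappa(z)=0\}.$$
By a *literal* we mean $z_k$ or $\neg z_k$, which we identify with the function $z_k$ or $1-z_k$.

**Proposition 7** *(i) Given an integer vector with entries of absolute value below $2^\ell$, and given a literal, one can compute in polynomial time a point $z\in\{0,1\}^m$ which satisfies the literal and for which $\kappa(z)$ is that vector.*

*(ii) If an affine function $f$ on $\mathbb R^m$ takes only the values 0 and 1 on $G$, then $f=\lambda+\sum_j\beta_j\kappa_j$, where $\beta_j\in\mathbb R$ and $\lambda$ is 0, 1 or a literal.*

*Proof.* (i) Write each entry in binary and attach its sign to the digits. Give the corresponding rows 2, 3 or 4 ones for the digits $-1$, 0 or 1. The literal can be satisfied by permuting its row.

(ii) We begin with the known argument for Boolean functions of degree one on a slice of the cube (see [7]). The set $G_0$ of points with three ones in every row is contained in $G$. Swapping a one and a zero shows that any two coefficients of $f$ in a row differ by 0 or $\pm1$. So they take at most two values.

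If $k$ coefficients in a row take the larger value, with $k=0$ when all are equal, that row contributes $\min(k,6-k)$ to $\max_{G_0}f-\min_{G_0}f$. This difference is at most 1. Hence at most one row has unequal coefficients, and in that row $k\in\{1,5\}$. It follows that
$$f=\lambda+\sum_{j,i}\beta_{j,i}\big(|z|_{j,i}-3\big)$$
with $\lambda$ as in the statement.

Now let $i<\ell-1$. Choose $z^\pm\in G$ with $3\pm2$ ones in row $(j,i)$, with $3\mp1$ ones in row $(j,i+1)$, and with three ones in every other row. Each row contains both a zero and a one, so we can arrange that $\lambda(z^+)=\lambda(z^-)$. The numbers $f(z^\pm)=\lambda(z^+)\pm(2\beta_{j,i}-\beta_{j,i+1})$ and their average all lie in $\{0,1\}$. Thus $\beta_{j,i+1}=2\beta_{j,i}$, as required. □

**The worlds.** Take as variables the $z_k$, enough variables to hold a string $y$ of the length used in $Y$, and two tag variables. We use three different tags to distinguish three kinds of assignment:

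1. $z\in G$, and $y$ is the zero string.
2. $y\in Y$, and $z$ is a fixed point, computed from $y$ by Proposition 7(i), with $\kappa_j(z)=g_j(y)$ for all $j$.
3. $\kappa_j(z)\in\{B_j-b,B_j\}$ for all $j$, and $y$ is the zero string.

A circuit of polynomial size recognises these kinds. Add a variable for each gate, and let $\chi$ be the conjunction of the gate definitions. Every assignment to the earlier variables extends to exactly one world of $\chi$.

Let $\phi$ be the conjunction of $\chi$ with the output "kind 1 or 2", and $\eta$ the conjunction of $\chi$ with the output "kind 3". We identify the worlds of the first two kinds with $G$ and $Y$, and write $X$ for those of the third. Thus $[\phi]=G\cup Y$ and $[\eta]=X$. For a world $w$ we write $z(w)$ for its $z$-part and $\kappa(w)$ for $\kappa(z(w))$.

**The base.** Put
$$K=(m+3)!,\qquad R=r2^\ell+1,\qquad \tau=\frac1{2^{m+1}K},\qquad \varepsilon=\frac\tau{4KR}.$$
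Let $c_k=\frac12+\varepsilon B_j$ if $z_k$ is the first variable of row $(j,0)$, and $c_k=\frac12$ for all other $k$. Then $c_k\in[0,1]$ and $\kappa_j(c_1,\dots,c_m)=\varepsilon B_j$. Define
$$u=\{(\eta/\varepsilon),\ (\phi/1-\varepsilon)\}\ \cup\ \{(z_k/c_k),\ (\neg z_k/1-c_k)\mid 1\le k\le m\}.$$
This base is computable in polynomial time. Its models are the distributions $p$ on $G\cup Y\cup X$ with $p(X)=\varepsilon$ and $p(z_k)=c_k$ for all $k$. The input $(\phi/1)$ will merely raise the degree of $\phi$ by $\varepsilon$.

The constant $K$ is chosen for the following fact.

**(C)** A solvable linear system with a 0/1 matrix of at most $m+2$ rows and right-hand side $\delta$ has a solution of $\ell_1$-norm at most $K\|\delta\|_\infty$.

To see this, take a basic solution. It is determined by a non-singular submatrix of order $k\le m+2$, whose inverse has entries of absolute value at most $(k-1)!$. Its norm is therefore at most $k\cdot k!\,\|\delta\|_\infty$.

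Let $\pi$ be the uniform distribution on $G$. Complementing all the $z_k$ preserves $G$, so $\pi(z_k)=\frac12$ for all $k$.

**Proposition 8** *Let $\mu$ be a non-negative vector on $Y\cup X$ of total mass at most $R$, such that $\sum_w\mu_w\kappa_j(w)=B_j$ for all $j$. Then there is a distribution $p$ on $G\cup Y\cup X$ which agrees with $\varepsilon\mu$ on $Y\cup X$, has $p(z_k)=c_k$ for all $k$, and satisfies $\|p-\pi\|_1\le\tau/2$.*

*Proof.* Put $\hat z(w)=(1,z(w))$, and let $\hat\kappa_j$ be the linear form with $\hat\kappa_j(1,z)=\kappa_j(z)$. By Proposition 7(ii), every affine function vanishing on $G$ is a combination of the $\kappa_j$. So the vectors $\hat z(w)$ with $w\in G$ span the common kernel of the $\hat\kappa_j$. The vector
$$\delta=\Big(0,\frac{c_1-\frac12}\varepsilon,\dots,\frac{c_m-\frac12}\varepsilon\Big)-\sum_w\mu_w\hat z(w)$$
lies in this kernel. Each of its coordinates is a difference of two numbers in $[0,R]$. By (C), there is a signed vector $\rho$ on $G$ with $\sum_w\rho_w\hat z(w)=\delta$ and $\|\rho\|_1\le KR$.

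Put $p=\pi+\varepsilon\rho+\varepsilon\mu$. It has total mass 1 and the required marginals, and $\|p-\pi\|_1\le2\varepsilon KR=\tau/2$. It is non-negative because $\pi_w\ge2^{-m}$ for $w\in G$. □

**Proposition 9** *(i) If $p$ is a model of $u$, then the restriction of $p/\varepsilon$ to $Y$ is admissible.*

*(ii) If $x'$ is admissible and $\lambda$ is 1 or a literal, then $u$ has a model $p$ which agrees with $\varepsilon x'$ on $Y$, vanishes on $X\setminus[\lambda]$, and satisfies $\|p-\pi\|_1\le\tau/2$. In particular, $u$ is consistent.*

*Proof.* (i) Taking the expectation of $\kappa_j$ gives
$$\varepsilon B_j\ge\sum_{y\in Y}p_y\,g_j(y)+\varepsilon(B_j-b).$$

(ii) The vector $(B_j-\langle x',g_j\rangle)_j$ is a convex combination of the corners of the box $\prod_j[B_j-b,B_j]$. By Proposition 7(i), each corner equals $\kappa(w)$ for some $w\in X\cap[\lambda]$. Let $\mu$ equal $x'$ on $Y$ and carry these convex weights on $X$. Its total mass is at most $rb+1\le R$, since every element of $Y$ has a non-zero cost. Now apply Proposition 8. □

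We are now ready to describe the revised theory.

**Proposition 10** *Let $Q$ be the set defined in Proposition 1 for $t=D(u)$ and $\phi$. The restrictions to $Y$ of the vectors $q/\varepsilon$, for $q\in Q$, are exactly the solutions of the budget system.*

*Proof.* Let $q\in Q$, so that $q(A)\ge t(A)$ whenever $A$ meets $G\cup Y$.

- Taking $A=\{y\}\cup X$ gives $q_y\ge\varepsilon$, which is (S1).
- Every literal meets $G$, so $q(z_k)=c_k$ for all $k$. Taking the expectation of $\kappa_j$ gives (S2).
- For $C\subseteq Y$, Proposition 9(i) gives $t(\Omega\setminus C)\ge1-\varepsilon h(C)$. Hence $q(C)\le\varepsilon h(C)$, which is (S3).

Conversely, let $x$ be a solution. Then $x(Y)\le\sum_jB_j\le R$. Apply Proposition 8 to the vector which equals $x$ on $Y$ and 0 on $X$, and call the resulting distribution $q$. We have $q(\phi)=1$, and it remains to check (1).

Let $E\subseteq G\cup Y$ be non-empty, and put $A=E\cup[\neg\phi]$ and $F=E\cap G$. It suffices to find a model $p$ of $u$ with $p(A)\le q(E)$.

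*Case 1: $F=\emptyset$.* Apply Proposition 9(ii) with $x'=0$. Then $p(A)=\varepsilon\le q(E)$ by (S1).

*Case 2: $F=G\cap[\lambda]$, where $\lambda$ is 1 or a literal.* Put $C=(Y\cap[\lambda])\setminus E$. By (S3) there is an admissible $x'$ with $x'(C)\ge x(C)$. Costs are non-negative, so we may assume that $x'$ vanishes outside $C$. Take the model $p$ given by Proposition 9(ii) for $x'$ and $\lambda$. All its mass in $Y$ lies in $C$, and all its mass in $X$ lies in $[\lambda]$. Also $p(\lambda)=q(\lambda)$. Therefore
$$p(A)=p(F)+p(X)=p(\lambda)-p(C)\le q(\lambda)-q(C)\le q(E).$$

*Case 3: otherwise.* By Proposition 7(ii), the indicator of $F$ is not the restriction to $G$ of an affine function. So the system
$$\sum_{w\in G}\nu_w\hat z(w)=0,\qquad\nu(F)=-1$$
is solvable, and by (C) it has a solution with $\|\nu\|_1\le K$. Take any model $p_0$ supplied by Proposition 9(ii), and put $p=p_0+\tau\nu$. On $G$ we have $p_w\ge2^{-m}-\tau/2-\tau K\ge0$. The total mass, the marginals and the values outside $G$ are unchanged, so $p$ is a model of $u$. Finally,
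$$p(A)=p_0(A)-\tau\le\pi(F)-\tau/2\le q(E).\qquad□$$

*Proof of Theorem 1(i).* Apply Proposition 6 to a word of an instance of an EXPTIME-complete problem, and construct $u$, $\phi$ and $\varepsilon$ from the resulting system. The base is consistent by Proposition 9. The system has a solution, so $Q\neq\emptyset$ by Proposition 10. By Proposition 1 the remainder is unique, and every scheme produces the theory whose set of models is $Q$.

Let $\psi$ be the disjunction of the descriptions of the worlds in $S$. By Propositions 6 and 10,
$$[D(u)\circ(\phi/1)](\psi)\ge\varepsilon(|S|+1)$$
holds iff the word is accepted. □

### 4.3 A MATCHING UPPER BOUND

A theory over $N=2^n$ worlds has $2^N$ values, so maximising them one after another would take doubly exponential time. We show that far fewer events need attention.

Call an event $T$ *essential* for $t$ if $t(T')<t(T)$ for every $T'\subsetneq T$. Let $\mathcal T$ consist of all events $T$ and $T\cup\{w\}$, where $T$ is essential and $w\in\Omega$. This family depends only on $t$.

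**Proposition 11** *(i) Let $q,q'$ be distributions. If $t\sqcap q$ and $t\sqcap q'$ agree on $\mathcal T$, they are equal.*

*(ii) If $t=D(u)$ and $u$ has $m$ formulas, then $|\mathcal T|\le(N+1)(2N+m)^{m+1}$. For rational degrees, $\mathcal T$ can be listed in exponential time.*

*Proof.* (i) Let $A$ be an event. If $q(A)$ and $q'(A)$ are both at least $t(A)$, there is nothing to prove. So suppose, by symmetry, that $q(A)<t(A)$.

A minimal $T\subseteq A$ with $t(T)=t(A)$ is essential. On $T$, and on each $T\cup\{w\}$ with $w\in A\setminus T$, the value of $q$ is below that of $t$. Hence $q'$ agrees with $q$ on all these events. By additivity, $q'(A)=q(A)$.

(ii) If $u$ is inconsistent, only $\emptyset$ is essential. Otherwise let $\theta_1,\dots,\theta_m$ be its formulas. By duality, $t(A)$ is the maximum of $y_0+\sum_iy_iu(\theta_i)$ subject to $y_1,\dots,y_m\ge0$ and
$$f_y(w):=y_0+\sum_iy_i\mathbf 1_{[\theta_i]}(w)\le\mathbf 1_A(w)\quad\text{for all }w\in\Omega.$$
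The feasible region contains no line, so the maximum is attained at a vertex $y$. This vertex is determined by $m+1$ of the $2N+m$ equations $y_i=0$, $f_y(w)=0$ and $f_y(w)=1$.

Put $T=\{w\mid f_y(w)>0\}$. Then $T\subseteq A$ and $f_y\le\mathbf 1_T$, so $t(T)\ge t(A)$. If $A$ is essential, it follows that $A=T$. We can therefore list at most $(2N+m)^{m+1}$ candidates which include all essential events. Each candidate $T$ is tested by comparing $t(T)$ with the values $t(T\setminus\{w\})$ for $w\in T$, using linear programming. □

*Proof of Theorem 1(ii).* An inconsistent input gives the inconsistent theory, so let $(\phi/a)$ be consistent. Order $\mathcal T$ by characteristic vectors. By compactness, among the distributions with $q(\phi)\ge a$ there is one, $q^*$, for which the restriction of $t\sqcap q$ to $\mathcal T$ is lexicographically greatest. Put $t^*=t\sqcap q^*$. Maximality and Proposition 11(i) give:
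$$\text{if }q(\phi)\ge a\text{ and }q(A)\ge t^*(A)\text{ for all }A\in\mathcal T,\text{ then }t\sqcap q=t^*. \tag{3}$$

By (3) and (R2), $t^*$ is a remainder. By (R1) and Proposition 11(i), it is the unique remainder which is lexicographically greatest on $\mathcal T$. Selecting it thus depends only on $t$ and the remainder set, and so defines a scheme.

By (3) again, the revised theory is generated by $(\phi/a)$ together with one formula of degree $t^*(A)$ for each $A\in\mathcal T$. This gives the size bound.

To compute these degrees, successively maximise the coordinates $v_A$ over the polytope of pairs $(q,v)$ such that $q$ is a distribution and
$$q(\phi)\ge a,\qquad 0\le v_A\le t(A),\qquad v_A\le q(A)\qquad(A\in\mathcal T).$$
This polytope has a description of exponential size. Each successive maximum is a coordinate of one of its vertices, so all bit lengths remain polynomial in that size. The whole computation takes exponential time, and one more linear program answers the query. □

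## 5 CONCLUSION

The postulates of [3] apply equally to bases and theories, and equally to truth-functional and probabilistic degrees, but their cost differs between these settings. Probabilistic bases and Łukasiewicz theories can be revised with inference in $\mathrm{P}^{\mathrm{NP}}$. For probabilistic theories over finite vocabularies, with binary degrees, the best attainable complexity is exactly EXPTIME, and exponential growth of the representation cannot be avoided. This gives a computational reason to prefer base revision in probability logic.

Our hard instances use an exponentially small conflict between the theory and the input. We have not determined the best complexity when degrees are written in unary, or when the vocabulary is infinite and the input has degree below 1. Another open question concerns iteration. After one revision the base may already be exponentially large, so Theorem 1(ii) leaves room for a second revision to force doubly exponential growth.
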